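# The Sharp Damping Exponent of a Mehrotra-Type Predictor-Corrector Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wu obtained an $O(\sqrt nL)$ wide-neighborhood algorithm by multiplying Mehrotra's corrector by the predictor step length $\alpha_a$. We determine how far this damping can be relaxed. With the weight $\alpha_a^p$, $0\le p\le1$, explicit step lengths reduce the duality gap to $\varepsilon$ in $O\big(n^{1-p/2}\log\frac{(x^0)^Ts^0}{\varepsilon}\big)$ iterations. Conversely, take any deterministic step rule that sees only the $x$- and $s$-parts of the iterates and directions, stays in the neighborhood, and does not increase the gap. We construct linear programs, with real data depending on the rule, on which halving the gap from a central point takes at least $n^{1-p/2-o(1)}$ iterations. For this class of rules the exponent $1-p/2$ is therefore exact, and the $O(\sqrt n)$ rate is attainable if and only if $p\ge1$.

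**Key words:** linear programming, interior point methods, Mehrotra-type predictor-corrector algorithm, iteration lower bound.

## 0 Introduction

Consider the pair of linear programs

$$(\mathrm P)\ \min c^Tx,\ \ s.t.\ Ax=b,\ x\ge0,\qquad(\mathrm D)\ \max b^Ty,\ \ s.t.\ A^Ty+s=c,\ s\ge0,$$

where $A\in R^{m\times n}$ has full row rank. Let $F_{++}$ be the set of feasible $(x,y,s)$ with $(x,s)>0$, and put $\mu=x^Ts/n$. The points of $F_{++}$ with $xs=\mu e$ form the central path.

Mehrotra's method [1] adds to the Newton direction a corrector built from the second-order error of the predictor. The weight given to this corrector matters. Cartis [2] gave examples on which a method with a full corrector fails to converge, and Colombo and Gondzio [3] studied weighted correctors computationally. Salahi, Peng and Terlaky [4] proved an $O(n^2L)$ bound for a safeguarded variant, and lowered it to $O(nL)$ by multiplying the corrector by the predictor step length $\alpha_a$. Liu and Wu [5] combined this damping with the directions and neighborhood of Ai and Zhang [6] and reached $O(\sqrt nL)$. These upper bounds leave open whether a milder damping, such as $\sqrt{\alpha_a}$, would do as well.

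The classical lower bounds do not address this question. Todd and Ye [7] showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. The bounds in [8, 9] come from the shape of the central path. They do not distinguish between corrector weights, and they require the gap to fall by a factor that grows with $n$.

We show that if the corrector weight never falls below $\omega_0$, then halving the gap can take $\omega_0n^{1-O(1/\log\log n)}$ iterations (Theorem 2). This holds for every step rule in the sense of Section 1, including the exact plane search of [5], on a problem that depends on the rule. For the weight $\alpha_a^p$ with $0\le p\le1$, the bound becomes $n^{1-p/2-o(1)}$, and Theorem 1 matches this exponent. So the first power of $\alpha_a$, used in [5], is the smallest power that gives its complexity. Part of the construction uses the resisting-oracle idea of Nemirovski and Yudin [10]. Its building block $X-S=a$ is the one behind Chen–Harker–Kanzow–Smale smoothing [11], and the blocks are chained in triangular form, as in Murty's complementarity example [12].

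Notation: $e$ is the all-ones vector and $\|\cdot\|$ is the 2-norm. We write $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. Products, quotients and roots of vectors are componentwise. The letter $C$ denotes absolute constants, and $f\lesssim g$ means $f\le Cg$. As in [5], $0<\tau\le1/4$ and $0<\beta\le1/2$ are fixed.

## 1 Mehrotra-type algorithm with a weighted corrector

Put $r_\pm=(\tau\mu e-xs)^\pm$. The neighborhood of [6] is

$$N(\tau,\beta)=\{(x,y,s)\in F_{++}:\ \|r_+\|\le\beta\tau\mu\}.$$

Let $\Delta_-$, $\Delta_+$ and $\Delta^c$ be the solutions $(\Delta x,\Delta y,\Delta s)$ of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r\tag{1}$$

for $r=r_-$, $r=r_+$ and $r=-\Delta x_-\Delta s_-$, respectively. Let $\alpha_a$ be the largest $\alpha\in[0,1]$ with $(x+\alpha\Delta x_-,s+\alpha\Delta s_-)\ge0$. The next point is

$$(x',y',s')=(x,y,s)+\alpha_1(\Delta_-+\omega\Delta^c)+\alpha_2\Delta_+.\tag{2}$$

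A **step rule** chooses $(\alpha_1,\alpha_2,\omega)\in[0,1]^3$ so that the new point lies in $N(\tau,\beta)$ and $\mu'\le\mu$. It may be any deterministic function of the $x$- and $s$-parts of all iterates and directions computed so far. It does not otherwise read the problem data.

**Algorithm 1**

**Step 0** Take $\varepsilon>0$, a step rule, and $(x^0,y^0,s^0)\in N(\tau,\beta)$. Set $k:=0$.

**Step 1** Stop if $(x^k)^Ts^k\le\varepsilon$.

**Step 2** (Predictor) Compute $\Delta_-$, $\Delta_+$ and $\alpha_a$.

**Step 3** (Corrector) Compute $\Delta^c$ and obtain $(\alpha_1,\alpha_2,\omega)$ from the rule.

**Step 4** Move to the point (2), set $k:=k+1$, and return to Step 1.

The algorithm of [5, Theorem 2] takes $\omega=\alpha_a$ and minimizes $\mu'$ over $(\alpha_1,\alpha_2)$. With a fixed way of breaking ties, this plane search is a step rule.

**Lemma 1** Let $(x,y,s)\in N(\tau,\beta)$, $v=xs$ and $\pi=\Delta x_-\Delta s_-$. Then

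(i) $\pi\le v/4$, $|\pi|\le v/\alpha_a^2$ and $\|\pi\|_1\le n\mu/2$;

(ii) $v\ge\tau\mu e/2$ and $\alpha_a\ge\sqrt{\tau/(2n)}$;

(iii) $\mu'=\mu+(\alpha_1e^Tr_-+\alpha_2e^Tr_+)/n\ge(1-\alpha_1)\mu$.

**Proof:** Part (i) is [5, Lemmas 1 and 2]. The bound on $v$ follows from $\beta\le1/2$. The vectors $\sqrt{s/x}\,\Delta x_-$ and $\sqrt{x/s}\,\Delta s_-$ are orthogonal, and their sum $r_-/\sqrt v$ has norm at most $\sqrt{n\mu}$. Hence all entries of $\Delta x_-/x$ and $\Delta s_-/s$ are at most $\sqrt{2n/\tau}$ in absolute value, which gives (ii). Part (iii) follows from orthogonality and $r_-\ge-v$. ∎

The next lemma adapts the one-step analysis of [5, 6]. It also tracks $\varphi=\|r_+\|_1/(\beta\tau\mu)\le\sqrt n$, because centering raises the gap in proportion to $\varphi$.

**Lemma 2** Let $(x,y,s)\in N(\tau,\beta)$, $0\le p\le1$ and $0\le\omega\le\alpha_a^p$. Put $\gamma=\beta\tau^2/4$ and

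$$\kappa=\frac1{\max\{1,\varphi n^{-p/2}\}},\qquad\alpha_1=\gamma\kappa n^{p/2-1},\qquad\alpha_2=2\gamma\kappa^2.\tag{3}$$

Then the new point lies in $N(\tau,\beta)$, $\mu'\le(1-\alpha_1/2)\mu$, and $\varphi'-1\le(1-\alpha_2/2)(\varphi-1)^+$.

**Proof:** Scale so that $\mu=1$. Since $\kappa\ge n^{(p-1)/2}$, we have $\alpha_1\le\alpha_2/2$. Also $e^Tr_-\le-3n/4$ and $\alpha_2\|r_+\|_1/n\le2\beta\tau\alpha_1\le\alpha_1/4$. Thus $1-\alpha_2/2\le\mu'\le1-\alpha_1/2$.

Let $r=\alpha_1(r_--\omega\pi)+\alpha_2r_+$ and $f=(x'-x)(s'-s)$, so that $x's'=v+r+f$. Lemma 1 gives

$$\|\omega\pi/\sqrt v\|^2\le\alpha_a^{2p-2}n/2\le n^{2-p}/\tau,\qquad\|r_-/\sqrt v\|^2\le n,\qquad\|r_+/\sqrt v\|^2\le2\beta^2\tau.$$

Since $e^Tf=0$ and $f\le r^2/(4v)$,

$$\|f^-\|_1\le\tfrac14\|r/\sqrt v\|^2\le2\gamma^2\kappa^2/\tau+\alpha_2^2\beta^2\tau\le\alpha_2\beta\tau/2.$$

If $v_i\ge\tau$, then $v_i+r_i\ge\tau(1-\alpha_1/4)\ge\tau\mu'$. If $v_i<\tau$, then $\tau\mu'-v_i-r_i\le(1-\alpha_2)(\tau-v_i)$. Therefore, for $j=1,2$,

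$$\|(\tau\mu'e-x's')^+\|_j\le(1-\alpha_2)\|r_+\|_j+\alpha_2\beta\tau/2.$$

Together with $\mu'\ge1-\alpha_2/2$, the case $j=2$ gives the neighborhood inequality and the case $j=1$ gives the bound on $\varphi'$. These estimates also show that $v+r>0$ and $x's'>0$. So the products $(1-t)v+t(v+r+tf)$ along the step are positive for $0\le t\le1$, and hence $(x',s')>0$. ∎

For the lower bound we need a way to prescribe directions. Call a subspace of $R^{n_0}\times R^{n_0}$ **monotone** if it has dimension $n_0$ and $Q(\Delta x,\Delta s)=\Delta x^T\Delta s$ is nonnegative on it. For $x,s>0$, the map $(\Delta x,\Delta s)\mapsto s\Delta x+x\Delta s$ is injective on any subspace where $Q\ge0$. It is therefore bijective on a monotone subspace.

**Lemma 3** Let $\mathcal L\subset R^{n_0}\times R^{n_0}$ be monotone, let $\hat x,\hat s>0$ satisfy $\hat x\hat s=e$, and let $n\ge2n_0+12K$ be even. For every step rule there are a linear program with $n$ variables and a starting point with $x^0s^0=e$ such that:

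(i) the first $n_0$ coordinates of $x^0$ and $s^0$ are $\hat x$ and $\hat s$;

(ii) in the first $K$ iterations, each of the three directions $(\Delta x,\Delta s)$, restricted to these coordinates, lies in $\mathcal L$.

**Proof:** We simulate a run in dimension $n'=n/2$, starting from $x=(\hat x,e)$ and $s=(\hat s,e)$. We show the rule the doubled vectors

$$\tilde x=(x,s),\quad\tilde s=(s,x),\quad\Delta\tilde x=(\Delta x,\Delta s),\quad\Delta\tilde s=(\Delta s,\Delta x).$$

The indices above $n_0$ are initially *unused*. We maintain a monotone subspace $\mathcal M\subset R^{n'}\times R^{n'}$ with three properties:

- Its vectors, restricted to the first $n_0$ indices, lie in $\mathcal L$.
- It contains all directions produced so far, and $Q$ vanishes on them.
- For unused $i$, all its vectors have $\Delta x_i=0$, and it contains the unit vector of $\Delta s_i$.

Initially $\mathcal M$ is the product of $\mathcal L$ and $\{\Delta x_i=0,\ i>n_0\}$. By induction, all unused indices have $x_i=1$, a common value $s_i=\varsigma$, and a common right-hand side.

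Given the next right-hand side $r$, let $z\in\mathcal M$ solve $s\Delta x+x\Delta s=r$. If $Q(z)=0$, take $z$ as the direction. Otherwise use up two unused indices $i,j$, and let $\mathcal M'=\{z'\in\mathcal M:\Delta s_i=\Delta s_j\}$. This space has dimension $n'-1$ and contains $z$ and all earlier directions. Define $F(z')=Q(z,z')/\sqrt{Q(z)}$, using the symmetric bilinear form of $Q$. By the Cauchy–Schwarz inequality, $F^2\le Q$ on $\mathcal M'$.

Let $\zeta(u_1,u_2)$ be the vector supported on $i,j$ with

$$\Delta x_i=-\Delta x_j=(u_1+u_2)/\sqrt{2\varsigma},\qquad\Delta s_i=-\Delta s_j=(u_2-u_1)\sqrt{\varsigma/2}.$$

Replace $\mathcal M$ by $\{z'+\zeta(F(z'),u_2):z'\in\mathcal M',\ u_2\in R\}$. This space has dimension $n'$, and on it

$$Q=Q(z')-F(z')^2+u_2^2\ge0.$$

It contains every $z'\in\mathcal M'$ with $Q(z')=0$, so the three properties persist. Take $z+\zeta(F(z),0)$ as the direction. It has $Q=0$ and solves the same Newton equation as $z$. At most $6K$ indices are used in all.

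Since $Q$ is positive semidefinite on $\mathcal M$, any two produced directions satisfy $Q(z,z')=0$. This says that every $\Delta\tilde x$ is orthogonal to every $\Delta\tilde s$. Choose $A$ of full row rank whose kernel is the span of the vectors $\Delta\tilde x$. Put $b=A\tilde x^0$, $c=\tilde s^0$ and $y^0=0$. The doubled directions then solve (1), whose solution is unique. The same argument applies at every intermediate stage, so the rule is only ever shown genuine runs of Algorithm 1. ∎

## 2 A family of hard problems

Suppose a coordinate has small $x_is_i$ and a large relative change along the predictor. It produces a large corrector, which can force a short step. However, the corrector also increases $x_is_i$, so the obstruction soon disappears. We use this increase to drive a clock, which passes the predictor on to fresh coordinates, and we repeat the device on many scales.

**Cells.** A *cell* of width $W$ and input $a$ consists of $W^2$ coordinates subject to $x_i-s_i=a/W$. Put

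$$X=W^{-1}\textstyle\sum_ix_i,\qquad S=W^{-1}\sum_is_i,\qquad\sigma=X+S,$$

so that $X-S=a$. Each input will be an affine function of earlier cells. The starting point is thus determined cell by cell by $x_is_i=1$.

Let $\lambda$ be a sufficiently large absolute integer constant, and let $q$ be a sufficiently large integer. Implied constants in this section depend on neither. Put

$$J=q^2,\quad h=q^4,\quad\Lambda=\lambda^h,\quad\xi=\Lambda^{-1/2},\quad R_d=\Lambda q^d\ \ (0\le d\le h),\quad\nu=\Lambda R_h.$$

The first cell, the *root*, has width $\nu$ and input $0$. Write $t=1-X_{\rm root}/\nu$.

**Modules.** A *module* of height $d$ and input $a$ has size $R=R_d$ and spacing $D=R/J$. It consists of the following parts.

- A *clock*: a cell of width $20R$ and input $a$. Its reading is $w=(X-20R)/2$.
- *Gates* $j=J+1,J,\dots,0$: cells of width 1 with inputs
$$a_j=w+2-jD-B_j,\qquad B_j=X_{j+2}+X_{j+4}+\cdots.$$
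- If $d\ge1$, *children* $M_0,\dots,M_{J-1}$: modules of height $d-1$, where $M_j$ has input
$$a'=(X_j-X_j^0)/2+400R_{d-1}t.\tag{4}$$

The whole system is the root together with one *top* module of height $h$ and input $\nu t/2$. Modules of height 0 are *leaves*. Initially $t=0$, every module has $a=w=0$, and every gate has $X_j^0\le3$. At each height, the squared sizes of the modules add up to $R_h^2$.

**Lemma 4** The system has $n_0\le2\nu^2$ coordinates, and its homogeneous equations define a monotone subspace $\mathcal L$.

**Proof:** We have $n_0\le\nu^2+401(h+1)R_h^2\le2\nu^2$. Within a cell $\Delta x_i-\Delta s_i$ is constant, so

$$2\textstyle\sum_i\Delta x_i\Delta s_i\ge2\Delta X\Delta S=\Delta X^2+\Delta S^2-\Delta a^2.$$

We offset each negative term by positive ones. For $j<J$ we have $\Delta a_j=-\Delta S_{j+2}$. Next, $\Delta a_J^2+\Delta a_{J+1}^2$ is half of the clock's $\Delta X^2$. By (4), $\Delta a'^2\le\Delta X_j^2+2(400R_{d-1})^2\Delta t^2$. The $\Delta t^2$ terms, including that of the top input, total at most $(\nu^2/4+ChR_h^2)\Delta t^2$, while the root contributes $2\nu^2\Delta t^2$. Hence $Q\ge0$ on $\mathcal L$.

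There are $n_0$ equations, so $\dim\mathcal L\ge n_0$. The injectivity noted before Lemma 3 gives equality. ∎

Fix a step rule and apply Lemma 3 with $K=J^h$. We ignore the stopping test, continuing with zero steps if necessary. In the first $K$ iterations the cell equations hold, the coordinates within each cell stay equal, and $\mu\le1$.

Write $\delta$ for the change of a quantity during one iteration. For a cell, let $g=\Delta a_-$ be the change of its input along $\Delta_-$, and call $\ell=\alpha_1\omega g^2$ its *load*.

On a cell, $(r_-)_i=-\rho x_is_i$ and $\alpha_2(r_+)_i=\chi x_is_i$, where $\rho,\chi\in[0,1]$ by Lemma 1(ii). Moreover, $\chi=0$ if $x_is_i\ge1/4$. The Newton equations give $\Delta X_-=X(g-\rho S)/\sigma$ and $\Delta S_-=-S(g+\rho X)/\sigma$. Hence

$$\delta X=\frac X\sigma(\delta a+Su),\qquad\frac{\delta X}X+\frac{\delta S}S=u,\qquad u=\chi-\alpha_1\rho+\alpha_1\omega\frac{(g-\rho S)(g+\rho X)}{\sigma^2}.\tag{5}$$

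In particular, $XS$ grows by a factor of at most $\exp(u)$. If $g\ge2\sigma$, then

$$\frac{Xg}{2\sigma}\le\Delta X_-\le\frac{Xg}\sigma,\qquad\frac\ell{2\sigma^2}-\alpha_1\le u-\chi\le\frac{2\ell}{\sigma^2}.\tag{6}$$

For a module, unindexed symbols refer to its clock, and indexed symbols to its gates. From now on, primes refer to a child.

**Lifetimes.** Each module has a *deadline*, which is $K$ for the top module. Its *lifetime* $T$ is the minimum of its deadline and the first $k$ with $w^k\ge R$. The module is *live* in iterations $k<T$, and its total load is $\Pi=\sum_{k<T}\ell^k$.

For $0\le j<J$, let $T_j$ be the minimum of $T$ and the first $k$ with $w^k\ge(j+1)D$. This is the deadline of $M_j$. With $T_{-1}=0$, the *windows* $T_{j-1}\le k<T_j$ partition the live iterations. Gate $i\ge2$ is *closed* in iterations $k<T_{i-2}$. Thus in window $j$ the closed gates are those with $i\ge j+2$, and the children $M_i$ with $i<j$ are no longer live.

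We shall show that every module satisfies the following condition, for some numbers $\eta^k\ge0$:

$$g\ge100R\ \text{ and }\ \delta a\ge100R\alpha_1-\eta\quad(k<T),\qquad\sum_{k<T}\eta^k\le1-d/h.\tag{H}$$

**Lemma 5** If a module satisfies (H), then for $k<T$

$$12R\le X,S\le24R,\tag{7}$$

$$12R\alpha_1+\frac\ell{2000R}-\frac\eta2\le\delta w\le|\delta a|+\frac\ell R,\qquad\delta a\le8|\delta w|+1.\tag{8}$$

The bound (7) at time $k$ uses (H) only for iterations before $k$.

**Proof:** Suppose (7) holds in some iteration. Then $\chi=0$, $g\ge2\sigma$ and $1/3\le X/\sigma\le2/3$. So (5) and (6) give the two bounds on $\delta w$. They also give $\delta a\le6|\delta w|+24R\alpha_1\le8|\delta w|+1$.

Now assume (7) for all iterations before $k<T$, and sum over them. Since $w^k<R$,

$$20R-1\le X^k<22R,\qquad24R\textstyle\sum\alpha_1\le2R+1,\qquad\sum(\delta X)^+\le2R+1.$$

By (5), $\delta S=Su-(S/X)\delta X\ge-24R\alpha_1-2(\delta X)^+$. Hence $S^k\ge14R-3$. Finally $a^k\ge-1$, so $S^k=X^k-a^k\le22R+1$. ∎

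By (8), the decreases of $w$ during the lifetime add up to at most 1. In window $j$ we therefore have

$$jD-1\le w<(j+1)D.\tag{9}$$

**Lemma 6** Let a module satisfy (H), and let $Z$ be the sum of $|\delta X_i|$ over the gates closed in the current iteration. Then:

(i) a closed gate has $X_i\le\xi$ and $D/2\le\sigma_i\le2R$;

(ii) in window $j$, $g/24\le g_i\le g$ for all $i\ge j$;

(iii) for $k<T$, we have $|\delta w|\le3D$, $\delta a\lesssim D$ and $\ell\lesssim RD$;

(iv) $\sum_{k<T}Z^k\le1/h$.

**Proof:** We prove (i) and (ii) together by induction on $k$. A closed gate has $a_i\le2-D$, so $S_i\ge D/2$. It was also closed in every earlier iteration. There $g_i\ge g/24\ge2\sigma_i$, so $u_i\le\chi_i+8\ell/D^2$ by (6). Since $\chi_i>0$ only when $X_iS_i<1/4$, the quantity $\max\{X_iS_i,1\}$ grew by a factor of at most $\exp(8\ell/D^2)$. By (8), the loads before time $k$ add up to at most $CR^2=ChD^2$. Hence

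$$X_i\le2\exp(Ch)/D\le2J\exp(Ch)/\Lambda\le\xi.$$

It follows that $B_i\le1$ and $\sigma_i=2X_i-a_i\le2R$, which proves (i).

By (6) and (7), $g_J=g_{J+1}\in[g/12,g/3]$. Also $g_{i-2}=g_i-(\Delta X_i)_-$, which lies in $[(1-\xi)g_i,g_i]$ if gate $i$ is closed and $g_i\ge g/24$. Since $(1-\xi)^J\ge1/2$, downward induction on $i$ gives (ii).

For (iii), note that $\ell\lesssim R(|\delta w|+1)$ by (8). For a closed gate, (5) and $|\delta a_i|\le|\delta w|+Z$ then give

$$|\delta X_i|\le\xi\big(2|\delta a_i|/D+1+8\ell/D^2\big)\lesssim\xi\big(Z+J(1+|\delta w|/D)\big).$$

Summing over the closed gates yields $Z\lesssim J^2\xi(1+|\delta w|/D)$. In window $j$, gate $j+2$ is closed, and $S_{j+2}\le2D+1$ by (9). The new value

$$S_{j+2}+\delta X_{j+2}+\delta B_{j+2}-\delta w$$

must be positive. Hence $-1\le\delta w\le2D+1+Z$. This gives $|\delta w|\le3D$ and $Z\lesssim J^2\xi$. The rest of (iii) follows from (8).

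For (iv), consider in window $j$ any gate $i\ge j$ with $\sigma_i\le2R$. By (ii), (5), (6) and (8),

$$\delta X_i\ge\frac{X_i}{\sigma_i}(\delta w-\delta B_i-2R\alpha_1)\ge-\frac{X_i}{\sigma_i}(\eta+Z).\tag{10}$$

Put $V=\sum_{k<T}Z^k$. While gate $i$ is closed, the decreases of $X_i$ add up to at most $\xi(1+V)$. After its last closed iteration, $X_i\lesssim J^2\xi$. Summing the total variations over the gates gives $V\lesssim J^3\xi+J\xi V$. Thus $V\lesssim J^3\xi$, and so $V\le1/h$. ∎

**Lemma 7** Every module satisfies (H). While the top module is live,

$$0\le t\le24/\Lambda,\qquad1/4\le\Delta t_-\le1/2,\qquad\alpha_1/4\le\delta t\le\alpha_1.\tag{11}$$

While a child $M_j$ is live,

$$\frac{X_j}{96\sigma_j}\,g\le g'\le\frac{X_j}{2\sigma_j}\,g+200R'\le g.\tag{12}$$

**Proof:** On the root $x_i=s_i=1-t$. For $0\le t\le1/10$,

$$\Delta t_-=\frac{(1-t)^2-\tau\mu}{2(1-t)},\qquad\delta t=\alpha_1\Big(\Delta t_-+\frac{\omega\,\Delta t_-^2}{2(1-t)}\Big).$$

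These formulas give the last two bounds in (11). They also give (H) for the top module in that iteration, with $\eta=0$. At the next live time, (7) gives $\nu t/2=X-S\le12R_h$, that is, $t\le24/\Lambda$. Induction on $k$ settles the top module.

Now let a module satisfy (H). We treat its child $M_j$ by induction on $k$. At a live time, (7) for the child and (4) give $X_j\le24R'+3$. Since $R'=R/q$, it follows that $\sigma_j=2X_j-a_j\le2R$. So (6) and (10) apply to gate $j$.

From (4), $g'=(\Delta X_j)_-/2+400R'\Delta t_-$. With (11) and Lemma 6(ii), this gives $g'\ge100R'$ and (12). From (10), $\delta a'\ge100R'\alpha_1-(\eta+Z)$. By Lemma 6(iv), the child satisfies (H) with $\eta'=\eta+Z$. ∎

The next lemma is the key step. The children receive a fixed fraction of the load, however large $J$ is.

**Lemma 8** Every module $M$ of positive height satisfies $\Pi(M)\lesssim\sum_j\Pi(M_j)$.

**Proof:** We show that the load of $M$ in window $j$ is at most $C\Pi'$, where $\Pi'=\Pi(M_j)$. Let $T'$ be the lifetime of $M_j$.

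Suppose first that $T'=T_j$. In window $j$ we have $a_j\ge0$ by (9), so $X_j/\sigma_j\ge1/2$. Then (12) gives $\ell\lesssim\ell'$ throughout the window, as required.

Suppose now that $T'<T_j$, so that $w'\ge R'$ at time $T'$. Over window $j$ the reading $w$ rises by at most $4D$. By (8), the load of $M$ in this window is at most $CRD=CR'^2$. It therefore suffices to prove that $R'^2\lesssim\Pi'$.

Summing (8) for the child, and using (H), (4) and (11), we get

$$R'\le(a')^{T'}+2+\Pi'/R'\le X_j^{T'}/2+R'/4+\Pi'/R'.$$

So either $\Pi'\ge R'^2/4$, and we are done, or $X_j^{T'}\ge R'$. In the second case let $k_1<T'$ be the last time with $X_j\le R'/2$. Lemma 6(iii) for the child gives $\delta X_j\le2\delta a'\lesssim R'/J$. Hence $X_j^{k_1+1}\le0.6R'$.

For $k_1<k<T'$ we have $X_j>R'/2=qD/2$, so gate $j$ is not closed. Thus $(j-1)D-1\le w<(j+1)D$, and $|a_j|\le2D$. It follows that $X_j/2\le S_j\le2X_j$ and $\chi_j=0$, and (12) gives $\ell\lesssim\ell'$. By (5) and (6),

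$$\delta X_j\le|\delta w|+Z+C\ell'/R'.$$

Over these iterations $\sum|\delta w|\le2D+3$ and $\sum Z\le1$. Therefore $0.4R'\le2D+4+C\Pi'/R'$. Since $D=R'/q$, this gives $R'^2\lesssim\Pi'$. ∎

**Lemma 9** The top module satisfies $\Pi\le\Lambda^3T$.

**Proof:** Fix an iteration $k<T$. Call a live module a *source* if it is the top module or if the gate feeding it is closed. Assign each live module to the nearest source among itself and its ancestors.

A module has at most two live children whose gates are not closed. So at most $2^{h+1}$ modules are assigned to any source. By (12), none of them has a larger $g$ than its source.

Let $G\ge\nu/8$ be the value of $g$ for the top module. Let $E$ be the sum of $g^2$ over the other sources. By (12) and Lemma 6(i), each of these has $g'\le\xi g+200R'$, where $g$ belongs to its parent. Hence

$$E\le2\xi^2J\,2^{h+1}(G^2+E)+ChR_h^2,$$

and so $E\lesssim J2^hG^2/\Lambda$.

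A live leaf assigned to the top module has load at most $C\Lambda^2$, by Lemma 6(iii). The other live leaves have total load at most $2^{h+1}\alpha_1\omega E$. Thus the live leaves together have load at most $C^h(\Lambda^2+\ell/\Lambda)$, where $\ell=\alpha_1\omega G^2$ is the load of the top module.

Sum over $k<T$ and apply Lemma 8 at each of the $h$ levels. This gives $\Pi\le C^h(\Lambda^2T+\Pi/\Lambda)$. The claim follows because $2C^h\le\Lambda$ for large $\lambda$. ∎

## 3 Complexity of the algorithm

**Theorem 1** Let $0\le p\le1$ and $0\le\omega\le\alpha_a^p$, and use the step lengths (3). From any point of $N(\tau,\beta)$, and for $\varepsilon\le(x^0)^Ts^0/2$, Algorithm 1 stops after

$$O\Big(n^{1-p/2}\log\frac{(x^0)^Ts^0}\varepsilon\Big)$$

iterations. The constant depends only on $\tau$ and $\beta$.

**Proof:** Suppose $\varphi>2n^{p/2}$. By Lemma 2, one iteration lowers $\varphi$ by at least $\gamma\kappa^2\varphi/2=\gamma n^p/(2\varphi)$, and so lowers $\varphi^2$ by at least $\gamma n^p/2$. Since $\varphi^2\le n$, we reach $\varphi\le2n^{p/2}$ within $\lceil2n^{1-p}/\gamma\rceil$ iterations. By Lemma 2 this inequality persists. From then on $\kappa\ge1/2$, and each iteration multiplies $\mu$ by at most $1-\gamma n^{p/2-1}/4$. ∎

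**Theorem 2** There is an absolute constant $C$ with the following property. Let $n$ be even and sufficiently large, and let a step rule always choose $\omega\ge\omega_0>0$ on problems with $n$ variables. Then there are a linear program with $n$ variables and a starting point on its central path from which Algorithm 1 needs at least

$$\omega_0\,n^{1-C/\log\log n}$$

iterations to halve the duality gap.

**Proof:** Take the largest $q$ with $16\nu^2\le n$, where $\nu^2=\Lambda^4J^h$. Since $n_0\le2\nu^2$ and $K=J^h\le\nu^2$, Lemma 3 applies. Let $T$ be the lifetime of the top module. By Lemma 1(iii) and (11), for $k<T$,

$$\mu_k\ge1-\sum_{i<k}\alpha_1^i\ge1-4t^k\ge1-96/\Lambda>1/2.$$

So at least $T$ iterations are needed.

If $T<K$, then $w^T\ge R_h$. By (11), the top module has $0\le\delta a\le\nu\alpha_1/2$ and $\ell\ge\alpha_1\omega_0\nu^2/64$. Hence $|\delta a|\le\ell/(\omega_0R_h)$. Summing (8) and using Lemma 9,

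$$R_h\le\frac{2\Pi}{\omega_0R_h}\le\frac{2\Lambda^3T}{\omega_0R_h}.$$

Since $R_h^2=\Lambda^2J^h$, we obtain $T\ge\omega_0J^h/(2\Lambda)$. This also holds if $T=K$.

By the maximality of $q$, $\log n=h\log J+O(h)=\frac12h\log h+O(h)$. Hence $h=O(\log n/\log\log n)$ and $J^h/(2\Lambda)\ge n\exp(-O(h))$. ∎

**Corollary 1** Fix $p\ge0$, and consider step rules with $\omega=\alpha_a^p$ and accuracies $\varepsilon\le(x^0)^Ts^0/2$.

(i) For $p\le1$, the least $\theta$ for which some rule guarantees $O\big(n^\theta\log\frac{(x^0)^Ts^0}\varepsilon\big)$ iterations is $\theta=1-p/2$.

(ii) Some rule guarantees $O\big(\sqrt n\log\frac{(x^0)^Ts^0}\varepsilon\big)$ iterations if and only if $p\ge1$.

**Proof:** By Lemma 1(ii), Theorem 2 applies with $\omega_0=(\tau/(2n))^{p/2}$, which gives the lower bounds. Theorem 1 gives the upper bounds, using $\alpha_a^p\le\alpha_a$ when $p\ge1$. ∎

The same argument applies to any nondecreasing damping function $\omega=\psi(\alpha_a)\in(0,1]$, and gives the lower bound $\psi\big(\sqrt{\tau/(2n)}\big)\,n^{1-o(1)}$. Theorem 2 concerns one halving of the gap on problems with real data. It does not show that the factor $\log\frac{(x^0)^Ts^0}\varepsilon$ is necessary.

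For the plane search itself, Lemma 2 with $\kappa\ge n^{(p-1)/2}$ gives $O\big(n^{3/2-p}\log\frac{(x^0)^Ts^0}\varepsilon\big)$ iterations when $0\le p\le1$. The exponent of this particular rule thus lies between $1-p/2$ and $3/2-p$. Its exact value for $p<1$ is not determined here. At $p=1$ the two bounds meet at the exponent $1/2$ of [5].
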